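# Worst-Case Breakdown of Consensus Rankings: Limits, Optimal Rates and Stable Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The resistance of a consensus ranking to corrupted votes is usually assessed one distribution at a time, and ties have been proposed as a way to improve it. We ask what can be guaranteed on all data. Consider deterministic statistics on $n$ items, with ties allowed, whose Kendall tau loss is always within a factor $C$ of that of the Kemeny median, where $17\le C\le\binom n2$. An adversary replaces $k$ of the $N$ ballots. For statistics computed from pairwise counts, we prove that the smallest achievable worst-case displacement, as a fraction of the item pairs, is of order $k/N+1/C$. A single ballot can thus flip a constant fraction of the pairs in an electorate of any size. For arbitrary statistics, the displacement is at least of order $k/N+\min\{k/(n\sqrt C),1/C\}$, and this order is attained when $k\ge n/\sqrt C$ or $N\ge 12n\cdot n!$. Ties affect only the constants. The lower bounds rest on fixed-point attacks, and the upper bounds are achieved in polynomial time.

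## 1. Introduction

A summary of preference data should stay close to the ballots, and it should move little when a few of them are corrupted. For the first requirement, the benchmark is the median of Kemeny (1959). For the second, Goibert et al. (2023) brought the contamination viewpoint of Huber (1964) to rankings through the *breakdown function*, the smallest budget that moves a statistic by a given amount. They showed that ranking medians can be very fragile, and they proposed merging similar items into buckets. In their experiments, merging gains much robustness for little loss. Le Caillec et al. (2026) later bounded an empirical breakdown function for score-based rules. These results concern a given statistic at a given distribution. The practitioner does not choose the distribution, so we ask: *how robust can an accurate statistic be on all data, and do ties help?*

Several lines of work come close to this question. George and Dimitrakakis (2023) note that nearby pairwise matrices can have opposite Kemeny medians, which concerns one exact rule. Liu and Moitra (2021) obtain robust estimators under the Mallows model. In social choice, continuity or proximity preservation conflicts with anonymity and unanimity (Chichilnisky, 1982; Baigent, 1987; Eckert and Lane, 2002), as does strategyproofness (Lederer, 2026). These impossibility theorems do not measure how far an approximate median must move. Sensitivity lower bounds for approximation algorithms are known for constraint satisfaction (Fleming and Yoshida, 2024) and for single-winner voting (Sakaue et al., 2026). The usual argument for voting rules interpolates between two unanimous samples. For rankings it gives a displacement of order $k/N$, or one swap, which is negligible in large elections. We know of no earlier bound for all accurate consensus statistics that goes beyond this.

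We show that a much larger displacement persists as $N\to\infty$, and we determine its order. Section 2 sets up the problem. Section 3 proves the limits on robustness, Section 4 constructs statistics that reach them, and Section 5 states the resulting tradeoff. The longer proofs are in the appendices.

## 2. Framework and Problem Statement

There are $n\ge2$ items and $M=\binom n2$ pairs. A ranking $\sigma\in\mathfrak S_n$ is identified with its vector of ranks. Its reverse is $\sigma^{\rm rev}$, and $\iota$ is the identity ranking. We write $K(\sigma,\nu)$ for the number of discordant pairs and $d_\tau=K/M$. A distribution $p$ on $\mathfrak S_n$ has pairwise matrix $P_{ij}=\mathbb P_{\Sigma\sim p}(\Sigma(i)<\Sigma(j))$.

### 2.1. Bucket Rankings and Accuracy

A bucket ranking $\pi\in\Pi_n$ is a ranking with ties, identified with the set of rankings obtained by breaking them. Following Goibert et al. (2023), let

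$$H^{\rm NS}(\pi,\pi')=\max_{\sigma'\in\pi'}\min_{\sigma\in\pi}d_\tau(\sigma,\sigma'),\qquad H(\pi,\pi')=\tfrac12\big(H^{\rm NS}(\pi,\pi')+H^{\rm NS}(\pi',\pi)\big).$$

Both equal $d_\tau$ on strict rankings. The loss of $\pi$ is $L_p(\pi)=\mathbb E_{\Sigma\sim p}H(\pi,\Sigma)$, and the Kemeny loss is $L_p^\star=\min_{\sigma\in\mathfrak S_n}L_p(\sigma)$. Tying all items always gives loss $1/2$.

A *statistic* maps distributions to $\Pi_n$. A *sample statistic* is any map $\mathfrak S_n^N\to\Pi_n$, not necessarily anonymous. Its loss is computed under the empirical distribution.

**Definition 1 (Accuracy).** A statistic or sample statistic is *$C$-accurate* if its loss is at most $CL^\star_p$ on every input. It is *strict* if it never outputs a tie, and *pairwise* if it depends only on $P$.

The Kemeny, Borda and Copeland rules, with a fixed tie-breaking rule, are pairwise. So is the Downward Merge of the Kemeny median (Goibert et al., 2023). With threshold $\theta<1/2$ it is $1/(1-2\theta)$-accurate, because each pair that it ties costs $1/2$ instead of at least $1/2-\theta$.

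### 2.2. Worst-Case Robustness

**Definition 2 (Uniform breakdown function).** For a statistic $T$ and $\delta\in(0,1]$,

$$\underline\varepsilon_T(\delta)=\inf_p\ \inf\Big\{\varepsilon>0\ \Big|\ \sup_{q:\,{\rm TV}(p,q)\le\varepsilon}H^{\rm NS}(T(p),T(q))\ge\delta\Big\}.$$

The inner infimum is the breakdown function of Goibert et al. (2023).

**Definition 3 (Maximal bias).** For a sample statistic $T$ and $1\le k\le N$, $b_T(k)$ is the maximum of $H^{\rm NS}(T(\mathbf s),T(\mathbf s'))$ over samples $\mathbf s,\mathbf s'$ that differ in at most $k$ ballots.

Using $H$ here would change $b_T$ by at most a factor of 2. Ties can also be removed at a constant cost. Let $\bar\pi\in\pi$ break the ties of $\pi$ by increasing index.

**Lemma 1.** *For all $\pi,\pi'\in\Pi_n$, $d_\tau(\bar\pi,\bar\pi')\le2H(\pi,\pi')$. Hence, if a sample statistic $T$ is $C$-accurate, the strict statistic $\bar T$ is $2C$-accurate and $b_{\bar T}\le2b_T$.*

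*Proof.* A pair on which $\bar\pi$ and $\bar\pi'$ disagree is not tied in both $\pi$ and $\pi'$. If it is strictly ordered in $\pi$, then $\bar\pi'$ disagrees on it with every $\sigma\in\pi$. Such pairs therefore form a fraction at most $H^{\rm NS}(\pi,\pi')$ of all pairs. The other case is symmetric. Taking $\pi'=\Sigma$ gives the accuracy claim. ∎

### 2.3. Challenges and Contributions

An approximate median has much freedom. It may avoid a jump by merging items, or by travelling slowly from one candidate consensus to another. An attack must defeat every such strategy.

**Contribution 1.** We build attacks as fixed points of a map that opposes the output of the statistic. Every $C$-accurate statistic has $\underline\varepsilon_T(\delta)=0$ for $\delta\le1/(4C+1)$ (Theorem 1).

A fixed point lies next to many different outputs. In a finite sample, reaching a distant one could require many ballots.

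**Contribution 2.** We show that $O(n/\sqrt C)$ ballots suffice to cause a displacement of order $1/C$, and that one ballot suffices for pairwise statistics (Theorem 2).

Matching these bounds requires a statistic that gives up on dispersed data gradually, and that spreads the influence of the ballots over the items.

**Contribution 3.** We construct two such statistics (Theorems 3 and 4).

## 3. Robustness: Limits for Rankings and Bucket Rankings

### 3.1. Breakdown over Distributions

Our first result says that a uniformly robust statistic must fail on some nearly unanimous distribution.

**Theorem 1.** *Let $T$ be a statistic with $\underline\varepsilon_T(\delta)>0$. There is a distribution $p$ whose support has $d_\tau$-diameter less than $2\delta$ and such that $L_p(T(p))>(1-\delta)/2$. If $T$ is strict, the diameter is less than $\delta$ and $L_p(T(p))>1-\delta$.*

*Consequently, a $C$-accurate statistic has $\underline\varepsilon_T(\delta)=0$ for $\delta\le1/(4C+1)$, and for $\delta\le1/(C+1)$ if it is strict.*

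The proof smooths a discontinuous map before applying Brouwer's theorem. This device goes back to Klee (1961); see Adams and Frick (2025) for its sharp Euclidean form.

*Proof.* Fix $0<\varepsilon<\underline\varepsilon_T(\delta)$. Then $H^{\rm NS}(T(p),T(q))<\delta$ whenever ${\rm TV}(p,q)\le\varepsilon$. Cover the simplex of distributions by finitely many open balls of radius $\varepsilon/2$, with centers $q_j$. Let $(\lambda_j)$ be a continuous partition of unity subordinate to this cover, and put $\pi_j=T(q_j)$.

Send $p$ to the distribution that puts mass $\lambda_j(p)$ on $\bar\pi_j^{\rm rev}$ for each $j$. This map is continuous, so it has a fixed point $p$. Every ranking in the support of $p$ has the form $\sigma=\bar\pi_j^{\rm rev}$ with ${\rm TV}(p,q_j)<\varepsilon/2$. Any two such centers are within $\varepsilon$ of each other, so Lemma 1 bounds the diameter by $2\delta$. For strict $T$ the bound $\delta$ is immediate. Moreover,

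$$H^{\rm NS}(\sigma,T(p))=1-\min_{\nu\in T(p)}d_\tau(\nu,\bar\pi_j)\ge1-H^{\rm NS}(T(p),\pi_j)>1-\delta .$$

This gives both bounds on the loss. The last claim follows because $L_p^\star$ is at most the diameter of the support. ∎

For strict statistics, the diameter in Theorem 1 is optimal up to $2/n$.

**Proposition 1.** *For every $\rho\in[0,1]$, there is a strict statistic $T$ with $\underline\varepsilon_T(\delta)>0$ for all $\delta>\rho+2/n$, such that $T(p)$ lies in the support of $p$ whenever that support has diameter at most $\rho$.*

The proof is in Appendix B.2.

### 3.2. Breakdown over Finite Samples

**Theorem 2.** *Let $C\ge1$ and $1\le k\le N$. Every $C$-accurate sample statistic satisfies*

$$b_T(k)\ \ge\ \max\Big\{\frac{k}{4N},\ \frac1{864}\min\Big\{\frac{k}{n\sqrt C},\frac1C\Big\}\Big\}.$$

*If $T$ is pairwise, then also $b_T(1)\ge 1/(864\,C)$.*

*Proof sketch.* The detailed proof is in Appendix B.1. Each item has a slider that moves it from the top of the ballots to the bottom, and one notch changes at most two ballots. The adversary lowers the items that $T$ ranks high and raises those that $T$ ranks low. At a fixed point, the $m$ items whose sliders are not at an end all have the same average rank in the neighboring outputs. A ranking cannot put $m$ items at one rank, so two of these outputs differ on $\Omega(m^2)$ pairs, while their samples differ in at most $2m$ ballots. The ballots themselves disagree on only $O(m^2)$ pairs, and the output opposes them. Accuracy then forces a jump of $\Omega(M/C)$ pairs. Finally, moving any set of sliders by one notch has the same effect on $P$ as replacing one ballot. ∎

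Sperner-type arguments also limit the stability of deterministic rounding (Vander Woude et al., 2023). What is specific here is the control on the number of ballots.

## 4. Stable Consensus Ranking Statistics

Throughout this section, $17\le C\le M$. We write $[x]_0^1=\min\{1,\max\{0,x\}\}$.

### 4.1. Frozen Copeland Statistic

We first deform every ranking into $\iota$, one swap at a time. Starting from $\sigma$, run through $j=1,\dots,n-1$ and, for each $j$, through $a=n-1,\dots,j$. At step $(j,a)$, if item $j$ has rank $a+1$, swap it with the item of rank $a$. There are $M$ steps in all. Let $\Phi_t(\sigma)$ be the ranking after $t$ steps, so that $\Phi_0(\sigma)=\sigma$ and $\Phi_M(\sigma)=\iota$.

**Lemma 2 (Freezing).** *For all $\sigma,\sigma',t,t'$, we have $K(\Phi_t(\sigma),\Phi_{t'}(\sigma'))\le3K(\sigma,\sigma')+|t-t'|$.*

The statistic sorts the items by a softened Copeland score, in the spirit of Coppersmith et al. (2010). It then freezes the result to an extent that depends on how divided the voters are.

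> **Algorithm 1: Frozen Copeland**
>
> **Input:** the pairwise matrix $P$, a working matrix $Q$ (by default $Q=P$), and $r=\lceil12M/C\rceil$.
>
> 1. Compute the scores $y_i=1+\sum_{j\ne i}[3Q_{ji}-1]_0^1$.
> 2. Let $R$ sort the items by increasing score, breaking ties by index.
> 3. Let $g$ be the $r$-th largest of the $M$ numbers $\min\{P_{ij},P_{ji}\}$, $i<j$.
> 4. Set $t=\lceil M\,[12g-1]_0^1\rceil$.
>
> **Output:** $\Phi_t(R)$.

**Theorem 3.** *Frozen Copeland is strict, pairwise and $C$-accurate. For all $p,q$,*

$$d_\tau(T(p),T(q))\le12\,{\rm TV}(p,q)+577/C .$$

*Accuracy and this inequality remain true if each input uses any working matrix with $\max_{i\ne j}|Q_{ij}-P_{ij}|\le1/12$.*

*Proof sketch.* The detailed proof is in Appendix C.2. Freezing starts only when $L_p^\star\ge1/C$, and then every output is accurate. As long as freezing is incomplete, the large majorities form an almost complete digraph without short cycles. This digraph is close to a single ranking, which pins down $R$ for both $p$ and $q$. ∎

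### 4.2. Staggered Copeland Statistic

Frozen Copeland lets one ballot affect every score. By Theorem 2, no pairwise statistic can have a smaller order of bias. To improve on it, we let the items take turns in registering the copies of each ballot. This uses the classical idea of shifted grids (Hochbaum and Maass, 1985).

> **Algorithm 2: Staggered Copeland**
>
> **Input:** a sample of size $N$ in which ranking $\sigma$ occurs $c_\sigma$ times.
>
> 1. Let $w_i(c)$ be the largest integer that is at most $c$ and congruent to $i$ modulo $n$. If it is negative, replace it by $0$.
> 2. Set $Q_{ji}=\frac1N\sum_\sigma w_i(c_\sigma)\,\mathbf 1\{\sigma(j)<\sigma(i)\}$.
>
> **Output:** Algorithm 1, run on the empirical matrix $P$ with working matrix $Q$.

Only rankings present in the sample contribute to $Q$, so both algorithms run in time polynomial in $n$ and $N$.

**Theorem 4.** *If $N\ge12n\cdot n!$, Staggered Copeland is strict, anonymous and $C$-accurate. For all $1\le k\le N$,*

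$$b_T(k)\le\frac{12k}{N}+\min\Big\{\frac{181\,k}{n\sqrt C},\frac{577}{C}\Big\}.$$

*Proof sketch.* The detailed proof is in Appendix C.3. Replacing a ballot changes at most two scores, each by a small amount. Unless the output is completely frozen, only $O(n/\sqrt C)$ items have a score near any given value. ∎

## 5. Tradeoffs between Accuracy and Robustness

Theorems 2 to 4 combine into our main result. Here $\asymp$ hides universal constants, which can be taken as $1/1728$ and $577$.

**Corollary 1 (Minimax bias).** *Let $17\le C\le\binom n2$ and $1\le k\le N$, and let $T$ range over the $C$-accurate sample statistics, with ties allowed. Then*

$$\min_{T\ \rm pairwise}b_T(k)\ \asymp\ \frac kN+\frac1C .$$

*If $k\ge n/\sqrt C$ or $N\ge12n\cdot n!$, then*

$$\min_{T}b_T(k)\ \asymp\ \frac kN+\min\Big\{\frac k{n\sqrt C},\frac1C\Big\}.$$

*Each of these orders is attained by a strict statistic.*

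For $k\ge n/\sqrt C$ the two expressions coincide, and Algorithm 1 attains both. As $N\to\infty$, the unavoidable effect of one ballot is $\Theta(n^2/C)$ pairs for pairwise statistics and $\Theta(n/\sqrt C)$ pairs in general.

**Breakdown.** The best uniform breakdown function of a $C$-accurate statistic changes abruptly at levels of order $1/C$. It is zero for $\delta\le1/(4C+1)$ by Theorem 1. It is at least $\delta/24$ for $\delta\ge1154/C$ by Theorem 3. It never exceeds $2\delta$. To see this, cut the segment between the point masses at $\iota$ and $\iota^{\rm rev}$ into $\lfloor1/\delta\rfloor$ equal steps and apply the triangle inequality for $H^{\rm NS}$.

**Ties and randomization.** A bucket ranking can be viewed as a random ranking, but it does not offer the same protection. Returning a uniformly random ballot has expected loss at most $2L_p^\star$, and replacing $k$ ballots changes that output with probability at most $k/N$. A deterministic statistic with ties must pay the additional term in Corollary 1. Merging can therefore help greatly at a given distribution, as Goibert et al. (2023) observed, but it cannot improve the order of the optimal worst-case bias.

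## 6. Conclusion

Accuracy imposes a bias on deterministic consensus rankings that no amount of data removes. We determined its order for pairwise statistics at all sample sizes, and for arbitrary statistics when the attack or the sample is large. For non-pairwise statistics with $k<n/\sqrt C$ and $N<12n\cdot n!$, our lower bound holds, but we do not know whether it is always attained. Our constructions use a fixed reference order of the items and do not cover $C<17$. We have not optimized the constants in Corollary 1.

## A. Notation and Standard Facts

We use Brouwer's fixed point theorem and four other facts.

**(F1)** For all rankings, $K(\sigma,\nu)\le\|\sigma-\nu\|_1\le2K(\sigma,\nu)$ (Diaconis and Graham, 1977).

**(F2)** If the ranking $R$ sorts $y\in\mathbb R^n$ increasingly, then $\|R-y\|_1\le\|\sigma-y\|_1$ for every ranking $\sigma$. This is the rearrangement inequality for $\ell_1$.

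**(F3)** The distances from a real number to $e$ distinct integers sum to at least $(e^2-1)/4$. If the number lies in $\mathbb Z+\frac12$, they sum to at least $e^2/4$.

**(F4)** Suppose that a digraph without parallel arcs has no directed cycle of length at most 3, and has $\gamma$ unordered pairs of nonadjacent vertices. Then it can be made acyclic by deleting at most $\gamma$ arcs (Chudnovsky et al., 2008).

Let $\Psi_j(\sigma)$ be obtained from $\sigma$ by moving items $1,\dots,j$ to the top, in that order. Then $\Psi_n(\sigma)=\iota$, and

$$K(\Psi_j(\sigma),\Psi_j(\nu))\le K(\sigma,\nu),\qquad K(\Psi_j(\sigma),\Psi_{j+1}(\sigma))\le n-1. \tag{1}$$

## B. Proofs: Limits on Robustness

### B.1. Proof of Theorem 2

By Lemma 1, it suffices to prove the following for a strict $C$-accurate $T$:

$$b_T(k)\ge\frac k{2N},\qquad b_T(k)\ge\frac1{216}\min\Big\{\frac k{n\sqrt C},\frac1C\Big\},$$

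and $b_T(1)\ge1/(216C)$ if $T$ is pairwise.

Accuracy forces $T$ to return $\sigma$ on $N$ copies of $\sigma$. We can pass from $N$ copies of $\iota$ to $N$ copies of $\iota^{\rm rev}$ in $\lceil N/k\rceil\le2N/k$ steps of at most $k$ ballots each. This proves the first bound. If $N<75C$, it gives $b_T(1)>1/(150C)$, which implies the other two. So assume $N\ge75C$, and put $\ell=\lfloor N/2\rfloor-1$. Then $2\ell\ge72C$.

**Step 1: a family of samples.** Let $Z=\prod_{i=1}^n[\ell i,\ \ell(n+i)]$. For an integer point $z\in Z$ and $v\in\{0,\dots,\ell-1\}$, give item $i$ the key $\lfloor(z_i+v)/\ell\rfloor$.

For each $v$, the sample $\mathbf s(z)$ contains two *main ballots*. Both sort the items by increasing key. One breaks ties by increasing index and the other by decreasing index. The sample is completed by the ballots $\iota$ and $\iota^{\rm rev}$, and by one more copy of $\iota$ if $N$ is odd.

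Increasing $z_i$ by one changes the key of $i$ for exactly one $v$. Hence $\mathbf s(z)$ and $\mathbf s(z+\mathbf 1_S)$ differ in at most $2|S|$ ballots.

Let $u=z_j-z_i$. If $0\le u\le\ell$, the key of $j$ exceeds that of $i$ for exactly $u$ values of $v$, and the two keys are equal for the other values. If $u\ge\ell$, the key of $j$ is always larger. By symmetry, for every $u$,

$$\#\{\text{main ballots with } i\text{ before }j\}=\ell+\max\{-\ell,\min\{\ell,u\}\}. \tag{2}$$

**Step 2: a fixed point.** For real $z\in Z$, round each coordinate independently to an adjacent integer, preserving its mean, and call the result $\hat z$. The average rank vector $x(z)=\mathbb E\,T(\mathbf s(\hat z))\in\mathbb R^n$ is continuous in $z$.

Put $h=\lfloor n/2\rfloor$ and $\mu=h+\frac12$. The map $z\mapsto{\rm Proj}_Z(z+\mu\mathbf 1-x(z))$ is continuous, so it has a fixed point $z^*$. Write $x=x(z^*)$. The items split into three sets:

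- $A$, where $z_i^*=\ell i$, and there $x_i\ge\mu$;
- $B$, where $z_i^*=\ell(n+i)$, and there $x_i\le\mu$;
- $I$, the remaining items, and there $x_i=\mu$.

From now on let $z=\lfloor z^*\rfloor$, $m=|I|$ and $\omega=T(\mathbf s(z))$. Define

$$\Delta=\max_{S\subseteq I}K\big(\omega,\,T(\mathbf s(z+\mathbf 1_S))\big).$$

All the points $z+\mathbf 1_S$ lie in $Z$, and every rounding of $z^*$ is one of them. So (F1) and convexity give $\|x-\omega\|_1\le2\Delta$. Summing over $I$ and using (F3), we get

$$m^2/4\le\sum_{i\in I}|\omega(i)-\mu|\le2\Delta,\qquad\text{that is,}\qquad m^2\le8\Delta. \tag{3}$$

**Step 3: accuracy forces a large jump.** In $\mathbf s(z)$, an item $i\in A$ always has key $i$, and an item $i\in B$ always has key $n+i$. These keys are distinct. As $v$ varies, the key of an item in $I$ takes at most two consecutive values. The main ballots are therefore unanimous on all but at most $\binom m2+2m\le2m^2$ pairs.

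Two independent uniformly chosen main ballots disagree on each pair with probability at most $1/2$. So some main ballot has total $K$-distance to the whole sample at most

$$2\ell m^2+3M\le16\ell\Delta+3M .$$

Now let $\sigma$ be any main ballot. It ranks all of $A$ before all of $B$. Hence its first $h$ ranks contain no item of $B$, or its last $n-h$ ranks contain no item of $A$. In the first case, every item with $\sigma(i)\le h$ has $x_i\ge\mu$, so

$$\|\sigma-x\|_1\ge\sum_{a=1}^h(\mu-a)=h^2/2 .$$

The second case gives $(n-h)^2/2\ge h^2/2$ in the same way. Since $h^2\ge M/3$, (F1) yields

$$K(\sigma,\omega)\ge\tfrac12\big(\|\sigma-x\|_1-\|x-\omega\|_1\big)\ge M/12-\Delta .$$

Accuracy on $\mathbf s(z)$ now gives $2\ell(M/12-\Delta)\le C(16\ell\Delta+3M)$. Dividing by $2\ell\ge72C$, we obtain $M/24\le(8C+1)\Delta$. Thus

$$\Delta\ge M/(216C). \tag{4}$$

**Step 4: arbitrary statistics.** Fix $S\subseteq I$ attaining $\Delta$. The samples $\mathbf s(z)$ and $\mathbf s(z+\mathbf 1_S)$ differ in at most $2m$ ballots. If $k\ge2m$, then $b_T(k)\ge\Delta/M\ge1/(216C)$.

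Otherwise, join the two samples in at most $\lceil2m/k\rceil\le4m/k$ steps of at most $k$ ballots each. The triangle inequality, (3), (4) and $M\le n^2/2$ give

$$b_T(k)\ge\frac{k\Delta}{4mM}\ge\frac kM\sqrt{\frac{\Delta}{128}}\ge\frac{k}{118\,n\sqrt C}.$$

**Step 5: pairwise statistics.** Keep the same $S$. Take $i\notin S$ and $j\in S$, and let $u=z_j-z_i$. By (2), passing from $z$ to $z+\mathbf 1_S$ increases the number of ballots with $i$ before $j$ by $\mathbf 1\{-\ell\le u<\ell\}$. The counts for pairs inside $S$, and for pairs outside $S$, do not change.

Let $\alpha$ sort the vector $z+(\ell+\frac12)\mathbf 1_S$, and let $\beta$ sort $z-(\ell-\frac12)\mathbf 1_S$, both increasingly and with ties broken by index. They agree on pairs inside $S$ and on pairs outside $S$. For $i\notin S$ and $j\in S$, the ranking $\alpha$ puts $i$ first exactly when $u\ge-\ell$, and $\beta$ does so exactly when $u\ge\ell$. So replacing one ballot $\beta$ by $\alpha$ changes the pairwise counts in exactly the same way.

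In $\mathbf s(z)$, replace the added ballots $\iota,\iota^{\rm rev}$ by $\beta,\beta^{\rm rev}$. The pairwise matrix is unchanged, so the output is still $\omega$. Now replace the ballot $\beta$ by $\alpha$. The matrix becomes that of $\mathbf s(z+\mathbf 1_S)$, so the output moves by $\Delta$ pairs. By (4), $b_T(1)\ge1/(216C)$. ∎

### B.2. Proof of Proposition 1

Let $\phi(p)$ be the maximum of $\min\{p(\sigma),p(\nu)\}$ over pairs with $d_\tau(\sigma,\nu)>\rho$, or $0$ if there is no such pair. Then $|\phi(p)-\phi(q)|\le{\rm TV}(p,q)$. Let $\sigma_p$ be a mode of $p$, and set

$$\varepsilon_0=\frac1{2n\cdot n!},\qquad j(p)=\min\{n,\lfloor\phi(p)/\varepsilon_0\rfloor\},\qquad T(p)=\Psi_{j(p)}(\sigma_p).$$

If the support of $p$ has diameter at most $\rho$, then $\phi(p)=0$ and $T(p)=\sigma_p$.

Suppose ${\rm TV}(p,q)\le\varepsilon_0$, so that $|j(p)-j(q)|\le1$. If $j(p)=n$, then $T(p)=\Psi_n(\sigma_q)$, and (1) gives $d_\tau(T(p),T(q))\le2/n$.

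Otherwise $\phi(p)<1/(2\cdot n!)$. Both $p(\sigma_p)$ and $p(\sigma_q)$ are at least $1/n!-\varepsilon_0\ge1/(2\cdot n!)$. Hence $d_\tau(\sigma_p,\sigma_q)\le\rho$, and (1) gives $d_\tau(T(p),T(q))\le\rho+2/n$. ∎

## C. Proofs: Guarantees for the Copeland Statistics

### C.1. Proof of Lemma 2

Each step makes at most one adjacent swap, so it suffices to treat $t=t'\ge1$. Let $(j,a)$ be the $t$-th step. Then $\Phi_t(\sigma)$ is obtained from $\Psi_{j-1}(\sigma)$ by raising item $j$ to rank $a$, if it is ranked below $a$. Pairs involving an item smaller than $j$ are ordered identically in $\Phi_t(\sigma)$ and $\Phi_t(\sigma')$.

Let $V=\{j+1,\dots,n\}$. Let $K_0$ count the pairs inside $V$ on which $\sigma$ and $\sigma'$ disagree. Let $K_1$ count such pairs of the form $\{j,i\}$ with $i\in V$. Then $K_0+K_1\le K(\sigma,\sigma')$.

Let $U$ be the set of items of $V$ that precede $j$ in $\Phi_t(\sigma)$. It is an initial segment of $V$ in the order $\sigma$. Its size is the minimum of $a-j$ and the number of items of $V$ that precede $j$ in $\sigma$. Define $U'$ likewise for $\sigma'$. The sizes of $U$ and $U'$ differ by at most $K_1$.

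Say $|U|\le|U'|$, and put $w=|U\setminus U'|\le|U'\setminus U|$. The rankings $\sigma$ and $\sigma'$ disagree on every pair in $(U\setminus U')\times(U'\setminus U)$, so $w\le w^2\le K_0$. Therefore

$$K(\Phi_t(\sigma),\Phi_t(\sigma'))=K_0+|U\triangle U'|\le K_0+2w+K_1\le3K(\sigma,\sigma').\qquad∎$$

### C.2. Proof of Theorem 3

We allow any working matrix within $1/12$ of $P$. Let $D_p(\sigma)$ count the pairs that $\Sigma\sim p$ orders oppositely to $\sigma$ with probability greater than $1/4$.

Consider a pair that is not counted, with $j$ before $i$ in $\sigma$. Then $Q_{ji}\ge2/3$ and $Q_{ij}\le1/3$. So this pair contributes $1$ to $y_i$ and $0$ to $y_j$, exactly as it does to $\sigma(i)$ and $\sigma(j)$. A counted pair causes an error of at most $1$ in each of two scores. With (F1) and (F2), this gives, for every $\sigma$,

$$\|y-\sigma\|_1\le2D_p(\sigma),\qquad K(R,\sigma)\le2\|y-\sigma\|_1\le4D_p(\sigma). \tag{5}$$

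**Accuracy.** If $g\le1/12$, the output is $R$. A Kemeny median $\sigma^\star$ satisfies $D_p(\sigma^\star)\le4ML_p^\star$. So $d_\tau(R,\sigma^\star)\le16L_p^\star$ by (5), and $L_p(R)\le17L_p^\star$.

If $g>1/12$, then $r$ pairs each cost at least $1/12$ in every ranking. Hence $L_p^\star\ge r/(12M)\ge1/C$, and every output has loss at most $1\le CL_p^\star$.

**Stability.** Let $\varepsilon={\rm TV}(p,q)$, and use primes for the quantities computed from $q$. The claim is trivial if $\varepsilon>1/12$, so assume $\varepsilon\le1/12$. Each entry of $P$ moves by at most $\varepsilon$, and so does the order statistic $g$. Thus

$$|t-t'|\le12M\varepsilon+1. \tag{6}$$

If $g\ge1/6$, then $t=M$ and $T(p)=\iota=\Phi_M(R')$. So $K(T(p),T(q))\le|t-t'|$, which suffices because $1\le M/C$.

If $g<1/6$, draw an arc $i\to j$ whenever $P_{ij}>5/6$. At most $r-1$ pairs are nonadjacent. There is no directed cycle of length at most 3, since $P_{ij}+P_{ji}=1$ and $P_{ij}+P_{jl}+P_{li}\le2$. By (F4), some ranking $\sigma$ agrees with all but at most $r-1$ arcs.

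Outside a set of at most $2(r-1)$ pairs, $p$ therefore opposes $\sigma$ with probability less than $1/6$, and $q$ opposes it with probability less than $1/4$. That is,

$$D_p(\sigma)\le2(r-1),\qquad D_q(\sigma)\le2(r-1). \tag{7}$$

By (5), $K(R,R')\le16(r-1)$. Lemma 2 and (6) give

$$K(T(p),T(q))\le48(r-1)+12M\varepsilon+1 .$$

Since $r-1<12M/C$ and $1\le M/C$, this is at most $M(12\varepsilon+577/C)$. ∎

### C.3. Proof of Theorem 4

We have $0\le c-w_i(c)<n$, and there are $n!$ rankings. So $|Q_{ji}-P_{ji}|\le n\cdot n!/N\le1/12$. Theorem 3 then gives accuracy and the bound $b_T(k)\le12k/N+577/C$. Since $T$ is strict, $b_T(k)\le k\,b_T(1)$. It remains to show that

$$b_T(1)\le\frac{12}N+\frac{181}{n\sqrt C}.$$

Replace one ballot, and use primes for the new sample. Two of the counts $c_\sigma$ change by one. When a count moves between $c$ and $c+1$, the weight $w_i$ can change only for the item $i\equiv c+1\pmod n$, and it changes by at most $n$. This affects only the score $y_i$, by at most $3n(n-1)/N\le1/4$. Hence $y-y'$ has at most two nonzero coordinates, and $\|y-y'\|_1\le1/2$.

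If $g\ge1/6$, the outputs differ on at most $|t-t'|$ pairs, as in Appendix C.2. Suppose $g<1/6$. By (5) and (7), some ranking $\sigma$ satisfies $\|y-\sigma\|_1\le4(r-1)$.

A pair on which $R$ and $R'$ disagree consists of an item $i$ whose score changed and an item $j$ with $|y_j-y_i|\le1/2$. For such an $i$, let $J=\{j:|y_j-y_i|\le1/2\}$ and $e=|J|$. By (F3),

$$\frac{e^2-1}4\le\sum_{j\in J}|\sigma(j)-y_i|\le4(r-1)+\frac e2 .$$

So $(e-1)^2\le16r$. Since $i\in J$ and at most two scores changed, $K(R,R')\le8\sqrt r$.

In both cases, Lemma 2 and (6) show that the outputs differ on at most

$$24\sqrt r+12M/N+1\le25\sqrt r+12M/N$$

pairs. Finally, $r\le13M/C$ and $M\ge n^2/4$ give $25\sqrt r/M\le25\sqrt{52}/(n\sqrt C)\le181/(n\sqrt C)$. ∎
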